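# The Price of Limited Lookahead in Cooperative Evasion by Translating Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ evaders that move in the positive $Y$ direction with speeds in $[a,b]$, $0<a<b<1$, and a unit-speed pursuer that intercepts them in a fixed order by Manhattan pursuit. Each evader chooses its speed knowing only the initial locations of its predecessors, itself and the next $\ell$ evaders. We ask by what factor, in the worst case over initial locations, the total intercept time must fall short of its maximum. For deterministic rules the factor is $\Theta(\Gamma^{n-\ell})$, where $\Gamma=\sqrt{(1-a^2)/(1-b^2)}$, once $\ell$ reaches an explicit threshold depending on $a$ and $b$. The threshold is $1$ if $a+b\ge1$. We also determine the worst-case loss of greedy evasion up to a constant factor. With shared randomness, the best ratio in expectation lies between $c\,2^{n/(\ell+C)}$ and $2^{n/(\ell+2)}$, and the largest probability of optimal play that can be guaranteed is exactly $2^{-\lfloor n/(\ell+2)\rfloor}$. The constants in these bounds depend only on $a$ and $b$.

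## I. Introduction

We study the evasion problem of Bajaj, Garcia and Bopardikar [1]. A pursuer visits translating evaders in a prescribed order, matching first the $X$-coordinate and then the $Y$-coordinate of each. The evaders select their speeds to delay the last interception. In [1], greedy evasion is improved by letting consecutive evaders cooperate. This raises the question of how far along the order cooperation has to reach. The question matters for a stream of decoys or vehicles in which each member knows about only a few of its successors.

### A. Related work

Tours through moving targets are studied in [2], [3], and team evasion from a faster pursuer in [4]. The closest work is [1], which treats one and two evaders and proposes the pairwise Seq-GreC algorithm for general $n$. It evaluates that algorithm numerically and leaves constant factor approximations for future work.

In linear control with well-conditioned costs, a prediction window of length $\ell$ yields regret that decays exponentially in $\ell$ [5] and a competitive ratio $1+O(\lambda^\ell)$ with $\lambda<1$ [6]. In some other online problems, a fixed window does not improve the ratio [7]. The relation between randomization and advice is studied in [8]. These results do not cover the present problem, and we know of no earlier bounds on the value of lookahead in it.

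We use three standard tools: a two-state dynamic program of Viterbi type [9], the nonoscillation argument for delay difference inequalities [10], and Yao's averaging principle [11].

### B. Contributions

Let $R_{\rm det}(n,\ell)$ and $R_{\rm rand}(n,\ell)$ be the best ratios of deterministic and randomized rules with lookahead $\ell$, where $0\le\ell<n$. We prove the following, with constants depending only on $a$ and $b$.

1. For $\ell\ge\ell_0(a,b)$, we have $R_{\rm det}(n,\ell)=\Theta(\Gamma^{n-\ell})$. The lower bound holds for every $\ell$. Thus every deterministic rule with bounded lookahead, including Seq-GreC, loses an exponential factor, and a constant ratio requires $\ell=n-O(1)$. A new algorithm attains the upper bound.
2. Greedy evasion has ratio $\Theta((r/U)^n)$, where $r/U>\Gamma$ is defined in Section II. Up to a constant factor, no deterministic rule with $\ell=0$ does better. When $a+b\ge1$ we have $\ell_0=1$, so the order of $R_{\rm det}$ is determined for every $\ell$.
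3. For every $\ell$, we have $c\,2^{n/(\ell+C)}\le R_{\rm rand}(n,\ell)\le2^{\lfloor n/(\ell+2)\rfloor}$. We also find the exact probability of optimal play that can be guaranteed.

For example, when $\ell=\lfloor n/2\rfloor$, every deterministic rule loses an exponential factor, while one shared coin toss gives a ratio of at most $2$. For $0<\ell<\ell_0$, we determine the exponent of $R_{\rm det}$ only within a factor of two.

### C. Organization

Section II defines the problem. Section III presents the rules and their guarantees. Section IV proves the lower bounds and treats bounded environments. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

The pursuer $P$ starts at the origin. Evader $E_k$ starts at $(x_k,y_k)$ and moves in the positive $Y$ direction with speed $v_k\in[a,b]$. The bounds $a,b$ are $u_{\min},u_{\max}$ in [1]. An *instance* is a list of $n$ initial locations with $x_1\ne0$. Put $x_0=0$ and $d_k=|x_k-x_{k-1}|$. Manhattan pursuit intercepts $E_k$ at the time $t_k$ and height $Y_k$ determined by

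$$t_k=t_{k-1}+d_k+|Y_k-Y_{k-1}|,\qquad Y_k=y_k+v_kt_k,\qquad t_0=Y_0=0.\tag{1}$$

Let $T^*$ be the maximum of $t_n$ over all speeds. Time-varying speeds give the same maximum, since each can be replaced by its average up to interception.

**Definition 1 (Rule with lookahead $\ell$).** A deterministic rule specifies each $v_k$ as a function of $n$ and the initial locations of $E_1,\dots,E_{\min\{k+\ell,n\}}$. A randomized rule may also use a shared random seed, independent of the instance. The *ratio* of a rule is the supremum of $T^*/\mathbb E[t_n]$ over instances with $n$ evaders.

In particular, information about later evaders is not relayed during the pursuit. The greedy rule, in which each $E_k$ maximizes $t_k$ given the earlier speeds, has lookahead $0$. Seq-GreC makes two passes and compares only consecutive evaders, so its lookahead is bounded.

**Problem II.1 (Price of limited lookahead).** Determine the infimum ratios $R_{\rm det}(n,\ell)$ and $R_{\rm rand}(n,\ell)$ for $0\le\ell<n$.

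Throughout, $m=\ell+1$, $\Delta=b-a$, and

$$\mu=\frac{1+b}{1-b},\quad \nu=\frac{1-a}{1+a},\quad r=\sqrt{\mu\nu},\quad g=\frac{1+b}{1+a},\quad U=\frac2{2-\Delta},\quad K=1+\frac\Delta2 .$$

Then $\Gamma=r/g>1$ and $1<U<g$. Also $r/U\ge K$, because $r^2=(K^2-s^2)/(U^{-2}-s^2)$ with $s=(a+b)/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,b$ and may change from line to line. We call speed $a$ *slow* and speed $b$ *fast*.

## III. Evasive Strategies

We first analyze one interception and then turn to $n$ evaders.

### A. Single evader

Represent a pursuer at time $t\ge0$ and height $Y$ by the *state*

$$z=(p,q)=\Big(\frac{t+Y}2,\frac{t-Y}2\Big),\qquad |z|:=p+q=t.$$

Upward motion increases only $p$, and downward motion increases only $q$. Inequalities and maxima ($\vee$) of states are taken coordinatewise.

Suppose the next evader has initial height $y$, speed $v$ and horizontal distance $d$. The horizontal stage ends at $\bar z=(\bar p,\bar q)=z+(d/2,d/2)$. The height of the evader relative to $P$ is then $h(v)=y+(1+v)\bar q-(1-v)\bar p$. With $h^\pm=\max\{\pm h,0\}$, the state at interception is

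$$\varphi_v(z)=\bar z+\Big(\frac{h(v)^+}{1-v},\frac{h(v)^-}{1+v}\Big)=\bar z\vee\Big(\frac{(1+v)\bar q+y}{1-v},\frac{(1-v)\bar p-y}{1+v}\Big).\tag{2}$$

Let $L(p,q)=(\mu q,\nu p)$ and $w=(\sqrt\mu,\sqrt\nu)$, so that $L^2=r^2I$ and $Lw=rw$. Define

$$\Psi(z)=\bar z\vee(L\bar z+\gamma)=\bar z+(\alpha^+,\beta^+),\tag{3}$$

where

$$\gamma=\Big(\frac y{1-b},\frac{-y}{1+a}\Big),\qquad \alpha=\frac{h(b)}{1-b},\qquad \beta=\frac{-h(a)}{1+a}.$$

**Lemma III.1 (One interception).** *For every state $z$ and $v\in[a,b]$:*

(i) *The maps $\varphi_v$ and $\Psi$ are monotone and preserve $\vee$. Moreover $\Psi=\varphi_a\vee\varphi_b$, and $\varphi_v(z)\le\varphi_u(z)$ for some $u\in\{a,b\}$.*

(ii) *$|\Psi(z)|\ge g|z|$ and $\max\{|\varphi_a(z)|,|\varphi_b(z)|\}\ge U|z|$.*

(iii) *$\Psi(z)\le\varphi_v(z)+C|\varphi_v(z)|\,w$.*

(iv) *$\Psi(z+sw)\le\Psi(z)+rsw$ for $s\ge0$. If $\alpha,\beta\ge0$ at $z$, then $\Psi(z+e)\ge\Psi(z)+Le$ for $e\ge0$.*

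*Proof.* (i) Each coordinate in (2) and (3) is a maximum of increasing functions of single coordinates. This gives the first claim. Since $h$ is nondecreasing, $h(v)^+/(1-v)$ is nondecreasing in $v$ and $h(v)^-/(1+v)$ is nonincreasing. At most one of the two is nonzero, and the other claims follow.

(ii) We have $(1-b)\alpha+(1+a)\beta=\Delta|\bar z|$. Hence $\alpha^++\beta^+\ge\Delta|\bar z|/(1+a)$ and $\max\{\alpha,\beta\}\ge\Delta|\bar z|/(2-\Delta)$.

(iii) If the vertical stage lasts $s$, then $|h(v)|\le2s$. Thus $|h(a)|$ and $|h(b)|$ are at most $2s+\Delta|\bar z|\le2|\varphi_v(z)|$. Now use (3) and $\bar z\le\varphi_v(z)$.

(iv) The first claim follows from (3), $Lw=rw$ and $r>1$. If $\alpha,\beta\ge0$, then $\Psi(z)=L\bar z+\gamma$, which gives the second. ∎

### B. $n$ evaders

Let $\Psi_k$ be the map (3) for $E_k$, and let $z_k$ be the actual state when $E_k$ is intercepted. The *envelope* started from a state $z$ after $E_i$ is $\Psi_j\circ\dots\circ\Psi_{i+1}(z)$, for $j>i$. We write $Z_j$ for the envelope started from the initial state.

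**Lemma III.2 (Envelope).** *The envelope $Z$ at $E_j$ is the coordinatewise maximum of the states reachable at the interception of $E_j$. If $T$ is the largest attainable value of $t_j$, then $T\le|Z|\le KT$.*

*Proof.* The first claim follows by induction from Lemma III.1(i), and it implies $T\le|Z|$. Every reachable state satisfies

$$2p=y_j+(1+v_j)t_j\le y_j+(1+b)T,\qquad 2q=-y_j+(1-v_j)t_j\le-y_j+(1-a)T.$$

Adding the two bounds gives $|Z|\le KT$. ∎

**Lemma III.3 (Accumulated loss).** *Split the evaders into consecutive blocks ending at $k_1<\dots<k_J=n$. Suppose each block either consists of one evader or maximizes its last intercept time given the earlier speeds. Then*

$$T^*\le C\sum_{i=1}^Jr^{\,n-k_i}\,t_{k_i}.$$

*Proof.* Start an envelope from the actual state at the beginning of block $i$. At the end of the block it is at most $z_{k_i}+Ct_{k_i}w$. For a single evader this is Lemma III.1(iii). For a maximizing block, Lemma III.2 shows that the envelope exceeds $z_{k_i}$ by a nonnegative vector of size at most $(K-1)t_{k_i}$. Monotonicity and Lemma III.1(iv) now give, by induction,

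$$Z_{k_j}\le z_{k_j}+C\sum_{i\le j}r^{\,k_j-k_i}t_{k_i}\,w.$$

Finally, $T^*\le|Z_n|$. ∎

The *block rule* splits the evaders into blocks of $m$, the last possibly shorter, and lets each block maximize its last intercept time. It has lookahead $\ell$.

**Theorem III.4 (Greedy and block rules).** *The greedy rule has ratio at most $C(r/U)^n$. The block rule has ratio at most $CK^{n/m}\Gamma^{n-\ell}$.*

*Proof.* Under the greedy rule, $t_k\le U^{k-n}t_n$ by Lemma III.1(ii). Under the block rule, a block of $j$ evaders multiplies the time by at least $g^j/K$, by Lemmas III.1(ii) and III.2. Hence $t_{k_i}\le K^{n/m}g^{k_i-n}t_n$, where $k_i\ge m$. In both cases, apply Lemma III.3 and sum the geometric series. ∎

### C. The Record algorithm

The block rule may lose a factor $K$ in every block. Algorithm 1 avoids this loss by committing to a maneuver only when it restores the growth rate $g$ in full. Until then, the evaders move slowly.

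Let $m_0$ be the least positive even integer such that

$$\frac{(m_0+1)^{m_0+1}}{m_0^{m_0}}\Big(\frac\nu\mu\Big)^{m_0/2}\le\frac{1+b}2,\tag{4}$$

and put $\ell_0=m_0-1$. Such an integer exists because $\nu<\mu$.

**Remark 1 (Pairwise cooperation).** If $a+b\ge1$, then $\nu/\mu\le1/9$, because $\ln\frac{1-x}{1+x}$ is concave and decreasing on $[0,1)$. Since $b>1/2$, condition (4) holds with $m_0=2$. Thus $\ell_0=1$.

> **Algorithm 1: Record** (for $\ell\ge\ell_0$)
>
> 1. Give $E_1,\dots,E_m$ speeds that maximize $t_m$. Set $k=m$.
> 2. If $k=n$, stop. Otherwise set $M=\max_{m\le i\le k}t_i/g^i$.
> 3. Try the speeds $b,a,b,a,\dots$ on $E_{k+1},\dots,E_{\min\{k+m_0,n\}}$.
> 4. If some trial time satisfies $t_j\ge Mg^j$, keep the trial speeds up to the first such $j$ and set $k=j$. Otherwise set $v_{k+1}=a$ and increase $k$ by one.
> 5. Return to step 2.

The algorithm has lookahead $\ell$. The next lemma shows that a run of failed trials costs only a constant factor, however long it is.

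**Lemma III.5 (Waiting is safe).** *Start from any state with time $t_0>0$, followed by $n$ evaders. Suppose that $E_j$ is intercepted before time $g^jt_0$ in each of the following cases:*

- *all evaders are slow, and $1\le j\le n$;*
- *the first $i\ge0$ evaders are slow, the following ones use $b,a,b,\dots$, and $i<j\le\min\{i+m_0,n\}$.*

*Then the all-slow plan has $t_n\ge cg^nt_0$.*

*Proof.* Rescale and shift the $Y$ axis so that the starting state is $(0,1)$. Along every plan, $p$ and $q$ are then nonnegative and nondecreasing. Put $\zeta=(1+a)/(1-b)$, $s_0=1$, and $s_j=-y_j/(1+a)$ for $j\ge1$.

If $E_j$ is slow, or if $j=0$, then

$$q_j=\nu p_j+s_j,\qquad t_j=(1+\nu)p_j+s_j.\tag{5}$$

If $E_j$ is fast, then $p_j=\zeta(gq_j-s_j)$. So a fast $E_j$ that comes first, or follows a slow evader, satisfies

$$p_j\ge r^2p_{j-1}+\zeta(gs_{j-1}-s_j).\tag{6}$$

Define four sequences, equal to zero for $j\le0$, by

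$$D_j=1-\frac{s_j}{g^j},\quad H_j=\Gamma^2H_{j-2}+D_j,\quad e_j=H_j-H_{j-1},\quad F_j=H_j-\frac{H_{j-1}}g.$$

For $j\ge1$ we have $gs_{j-1}-s_j=g^j(D_j-D_{j-1})=g^j(e_j-\Gamma^2e_{j-2})$.

Fix $0\le j<n$. Among $E_1,\dots,E_{j+1}$, make fast exactly those with index in $\{j,j-2,\dots,j-m_0+2\}$. The hypothesis applies to this plan, so $t_{j+1}<g^{j+1}$. Applying (6) at each fast evader, and using that $p$ is nonnegative and nondecreasing, gives

$$p_{j+1}\ge p_j\ge\zeta g^j\big(e_j-\Gamma^{m_0}e_{j-m_0}\big).$$

Since $E_{j+1}$ is slow, (5) yields

$$D_{j+1}\ge N\big(e_j-\Gamma^{m_0}e_{j-m_0}\big),\qquad N:=\frac{(1+\nu)\zeta}g=\frac{2\zeta}{1+b}.$$

The identities $N=\zeta+1/g$ and $N-\Gamma^2=\zeta/g$ show that $D_{j+1}-Ne_j=F_{j+1}-\zeta F_j$. Therefore

$$F_{j+1}\ge\zeta F_j-N\Gamma^{m_0}e_{j-m_0}.\tag{7}$$

Let $\theta=\zeta m_0/(m_0+1)$. Since $(\Gamma/\zeta)^2=\nu/\mu$, condition (4) is equivalent to $N(\Gamma/\theta)^{m_0}\le\zeta-\theta$. As $N>\zeta$, this also gives $\theta>\Gamma$.

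We claim that $F_j\ge\theta F_{j-1}\ge0$ for all $j\le n$. This is clear for $j\le0$. If it holds up to some $j<n$, then $H_i=\sum_{k\ge0}g^{-k}F_{i-k}\ge0$ for $i\le j$. Hence

$$e_{j-m_0}\le F_{j-m_0}\le\theta^{-m_0}F_j,$$

and (7) gives $F_{j+1}\ge\theta F_j$. This proves the claim. The same sum shows that $H_j\ge\theta H_{j-1}\ge0$ for $j\le n$.

Now consider the all-slow plan. By (5), $s_n=q_n-\nu p_n\ge-t_n\ge-g^n$. Thus

$$2\ge D_n\ge(1-\Gamma^2/\theta^2)H_n,$$

and so $D_j\le H_j\le C\theta^{j-n}$ for $j\le n$. Choose a positive integer $j_0=j_0(a,b)$ with $C\theta^{-j_0}\le1/2$. If $n\ge j_0$, then (5) gives $t_n\ge t_{n-j_0}\ge s_{n-j_0}\ge g^{n-j_0}/2$. Otherwise $t_n\ge1\ge g^{n-j_0}$. ∎

**Theorem III.6 (Guarantee of the Record algorithm).** *If $\ell\ge\ell_0$, Algorithm 1 has ratio at most $C\Gamma^{n-\ell}$.*

*Proof.* Let $M=\max_{m\le i\le n}t_i/g^i$, and let $k$ be the last index attaining this maximum. An index skipped in step 4 lies strictly below the current record, so the algorithm reaches step 2 with this value of $k$. From then on every trial fails, since a success would attain $M$ again. All later evaders are therefore slow and satisfy $t_j<Mg^j$.

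Lemma III.5, started from $z_k$, gives $t_n\ge cMg^n$. Apply Lemma III.3 to the first block followed by single evaders:

$$T^*\le CM\sum_{j=m}^nr^{n-j}g^j\le CMg^n\Gamma^{n-m}\le C\Gamma^{n-\ell}t_n.\qquad∎$$

### D. A randomized rule

Split the evaders into $\lfloor n/(\ell+2)\rfloor$ consecutive groups of size $\ell+2$, followed by a remainder. Toss one shared fair coin per group.

- On heads, the first $\ell+1$ members maximize the coordinate $p$ at their last interception, and the final member is slow.
- On tails, they maximize $q$, and the final member is fast.

The remainder, which has at most $\ell+1$ members, maximizes $t_n$. This rule has lookahead $\ell$.

**Theorem III.7 (Guarantee of the randomized rule).** *On every instance, this rule attains $T^*$ with probability at least $2^{-\lfloor n/(\ell+2)\rfloor}$. Hence $R_{\rm rand}(n,\ell)\le2^{\lfloor n/(\ell+2)\rfloor}$.*

*Proof.* For $k<n$, we claim that the largest $t_n$ attainable from $z_k=(p,q)$ has the form $\max\{A_k(p),B_k(q)\}$, with $A_k$ and $B_k$ nondecreasing. We also claim that at least $A_k(p)$ is attainable with $v_{k+1}=a$, and at least $B_k(q)$ with $v_{k+1}=b$.

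Let $\bar p,\bar q$ and $\gamma=(\gamma_1,\gamma_2)$ refer to $E_{k+1}$. For $k=n-1$, take

$$A_k=(1+\nu)\bar p+\gamma_2=|\bar z|+\beta,\qquad B_k=(1+\mu)\bar q+\gamma_1=|\bar z|+\alpha.$$

The claims hold because $\max\{\alpha,\beta\}\ge0$. For smaller $k$, they follow by backward induction from (2), (3) and Lemma III.1(i), with

$$A_k(p)=\max\{A_{k+1}(\bar p),\,B_{k+1}(\nu\bar p+\gamma_2)\},$$

$$B_k(q)=\max\{A_{k+1}(\mu\bar q+\gamma_1),\,B_{k+1}(\bar q)\}.$$

Apply the claims after the first $\ell+1$ members of a group. At least one of the two coin outcomes preserves the largest attainable $t_n$. Multiplying over the groups gives the result. ∎

## IV. Fundamental Limits

The lower bounds force an early mistake and then amplify it. We take $x_k=1$ for all $k$. We may therefore start from $z_0=(1/2,1/2)$ and set every $d_k=0$.

An evader has *bearing* $v$ from a state $z=(p,q)$ with $t=|z|>0$ if its initial height is $y=p-q-vt$. In that case

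$$\alpha=\frac{(b-v)t}{1-b},\qquad\beta=\frac{(v-a)t}{1+a}.\tag{8}$$

In particular, bearing $b$ gives $\alpha=0\le\beta$ and $|\Psi(z)|=g|z|$. By contrast, differences between states grow at rate $r$, since $L^2=r^2I$ implies

$$cr^j|e|\le|L^je|\le Cr^j|e|\qquad\text{for }e\ge0.\tag{9}$$

Put $\xi(v)=\big(\frac{1+v}2,\frac{1-v}2\big)$ and $\mathcal C=\{s\,\xi(u):s\ge0,\ a\le u\le b\}$. Define

$$(V_m,K_m)=\begin{cases}\big(\frac{a+b}{2-\Delta},\ r/U\big),&m\text{ odd},\\[2pt]\big(\frac{a+b}{2+\Delta},\ K\big),&m\text{ even}.\end{cases}$$

In both cases $a<V_m<b$ and $K_m\ge K$.

**Lemma IV.1 (Coincident evaders).** *Let $m$ consecutive evaders have the same initial height $y$, and put $o=(y/2,-y/2)$. For $\xi\in\mathcal C$, we have $\alpha,\beta\ge0$ at $o+\xi$, and $\Psi(o+\xi)=o+L\xi\in o+\mathcal C$.*

*If the evaders have bearing $V_m$ from $z$, then for both $u\in\{a,b\}$,*

$$\varphi_u(z)\in o+\mathcal C,\qquad|\Psi^{m-1}(\varphi_u(z))|=r^m|z|/K_m.$$

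*Proof.* Bearing $v$ from $z$ means $z=o+t\xi(v)$. The first statement follows from (8) and the identities

$$Lo+\gamma=o,\qquad L\xi(b)=g\,\xi(a),\qquad L\xi(a)=(r^2/g)\,\xi(b).$$

For $v\in[a,b]$, equation (8) also gives

$$\varphi_b(z)=o+t\,\frac{1-v}{1-b}\,\xi(b),\qquad\varphi_a(z)=o+t\,\frac{1+v}{1+a}\,\xi(a).$$

Apply $\Psi^{m-1}$ to these states. For odd $m$, the resulting sizes are $r^{m-1}t\frac{1-v}{1-b}$ and $r^{m-1}t\frac{1+v}{1+a}$. For even $m$, they are $r^mt\frac{1-v}{1-a}$ and $r^mt\frac{1+v}{1+b}$. Substituting $v=V_m$ finishes the proof. ∎

**Theorem IV.2 (Limit for deterministic rules).** *For every integer $J\ge1$ with $Jm\le n$,*

$$R_{\rm det}(n,\ell)\ge cK_m^J\,\Gamma^{n-Jm}.$$

*Consequently:*

(i) *$R_{\rm det}(n,\ell)=\Theta(\Gamma^{n-\ell})$ for $\ell_0\le\ell<n$.*

(ii) *Both $R_{\rm det}(n,0)$ and the ratio of the greedy rule are $\Theta((r/U)^n)$.*

(iii) *For every $\ell$, we have $c\Lambda\le R_{\rm det}(n,\ell)\le C\Lambda^2$, where $\Lambda=\max\{\Gamma^{n-\ell},K^{n/m}\}$.*

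*Proof.* Fix a rule. We construct an instance together with states $S_k\ge z_k$, starting from $S_0=z_0$.

For $k=0,m,\dots,(J-1)m$, place $E_{k+1},\dots,E_{k+m}$ at bearing $V_m$ from $S_k$. This determines $v_{k+1}$, whatever the later locations are. By Lemma III.1(i), choose $u\in\{a,b\}$ with $\varphi_{v_{k+1}}(S_k)\le\varphi_u(S_k)$, and put $S_{k+1}=\varphi_u(S_k)$. At every other step put $S_{k+1}=\Psi_{k+1}(S_k)$. For $k\ge Jm$, place $E_{k+1}$ at bearing $b$ from $S_k$.

Monotonicity gives $z_k\le S_k$ throughout. By Lemma IV.1,

$$t_n\le|S_n|=(r^m/K_m)^Jg^{n-Jm}.$$

At every step, $\alpha,\beta\ge0$ at $S_k$ and $S_{k+1}\le\Psi_{k+1}(S_k)$. Lemma III.1(iv) therefore gives

$$Z_{k+1}-S_{k+1}\ge L(Z_k-S_k)\ge0.$$

The vector $Z_1-S_1$ is $(\alpha,0)$ or $(0,\beta)$, evaluated in (8) at $t=1$ and $v=V_m$. Its size is at least $c$. By (9) and Lemma III.2, $T^*\ge|Z_n|/K\ge cr^n$. This proves the bound.

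For the consequences, take $J=1$ and $J=\lfloor n/m\rfloor$, and use Theorems III.4 and III.6. ∎

**Theorem IV.3 (Limit for randomized rules).** *Let $\eta=(1-b)/2$ and $\kappa=\ln(2/\eta^2)/\ln\Gamma$.*

(i) *Every randomized rule with lookahead $\ell$ attains $T^*$ with probability at most $2^{-\lfloor n/(\ell+2)\rfloor}$ on some instance.*

(ii) *$R_{\rm rand}(n,\ell)\ge c\,2^{n/(\ell+2+\kappa)}$.*

*Proof.* We build a random instance, independent of the rule's seed, that begins with $J$ rounds of $\ell+2$ evaders. The value of $J$ is chosen below, and each claim is trivial when that value is $0$.

Let $Z$ be the envelope at the start of a round. Place $m$ evaders at bearing $V_1$ from $Z$. By Lemma IV.1, the envelope after them is $Z'=o+L^m(Z-o)$. Toss a fair coin, and place one more evader at bearing $1$ or $-1$ from $Z'$ accordingly. Say that the rule is *$\varepsilon$-behind* at index $k$ if

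$$z_k\le Z_k-\varepsilon|Z_k|(1,1).$$

*The last evader of a round.* Let $t'=|Z'|$ and $0\le\delta\le t'$. At bearing $1$, equation (8) gives $(\alpha,\beta)=(-t',\nu t')$. Hence

$$\Psi(Z')=Z'+(0,\nu t'),\qquad\Psi\big(Z'-(\delta,0)\big)=\Psi(Z')-(\delta,\nu\delta).$$

At bearing $-1$, we have $(\alpha,\beta)=(\mu t',-t')$. Hence

$$\Psi(Z')=Z'+(\mu t',0),\qquad\Psi\big(Z'-(0,\delta)\big)=\Psi(Z')-(\mu\delta,\delta).$$

We say that the coin *selects* $p$ in the first case and $q$ in the second. Note that $\nu/(1+\nu)\ge\eta=1/(1+\mu)$. So a deficit of at least $\varepsilon t'$ in the selected coordinate leaves the rule $\varepsilon\eta$-behind at the end of the round.

The state $\Psi(Z')$ is itself reachable. To reach it, maximize the selected coordinate and then use speed $a$ in the first case and $b$ in the second.

*A deficit persists.* Suppose the rule is $\varepsilon$-behind at the start of a round. Its state is then at most $o+(1-\varepsilon)(Z-o)$. After the $m$ coincident evaders, its state is at most $Z'-\varepsilon(Z'-o)$. Both coordinates of $Z'-o\in\mathcal C$ are at least $\eta t'$. So the rule ends the round $\varepsilon\eta^2$-behind.

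*Each round creates a deficit with probability at least $1/2$.* For the first evader of the round, $\alpha=\beta=(U-1)|Z|$. After that evader, the state is at most $\varphi_u(Z)=\Psi(Z)-e$ for some $u\in\{a,b\}$, where $e$ is $(\alpha,0)$ or $(0,\beta)$. By Lemma IV.1, the state after all $m$ coincident evaders is at most $Z'-L^{m-1}e$.

Put $\varepsilon_0=(U-1)/(2U-1)<1/2$. The nonnegative vector $\Psi(Z)-o$ has size $(2U-1)|Z|$, so $(\alpha,\beta)\ge\varepsilon_0(\Psi(Z)-o)$. Therefore

$$L^{m-1}(\alpha,\beta)\ge\varepsilon_0(Z'-o)\ge\varepsilon_0\eta t'(1,1).$$

It follows that the one nonzero coordinate of $L^{m-1}e$ is at least $\varepsilon_0\eta t'$. Which coordinate this is depends only on the seed and the earlier coins, because the first evader of the round cannot see the last. The new coin selects it with conditional probability $1/2$, and the rule then ends the round $\varepsilon_0\eta^2$-behind.

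Thus, with probability at least $1-2^{-J}$, the rule is $\varepsilon$-behind after $J$ rounds, where $\varepsilon=\varepsilon_0\eta^{2J}$.

For (i), take $J=\lfloor n/(\ell+2)\rfloor$ and place any remaining evaders at height $0$. A rule that is behind lies strictly below a reachable state in both coordinates. Each map (2) preserves this strict inequality, so $t_n<T^*$. Averaging over the coins gives the required instance.

For (ii), take $J=\lfloor n/(\ell+2+\kappa)\rfloor$, which leaves $n'\ge\kappa J$ evaders. Let $Z$ now be the envelope after the last round, and put $S=Z-\varepsilon|Z|(1,1)$. Place each remaining evader at bearing $b$ from $S$, replacing $S$ by $\Psi(S)$ each time. A rule that is $\varepsilon$-behind has $t_n\le g^{n'}|Z|$. By Lemma III.1(iv), (9) and Lemma III.2, $T^*\ge c\varepsilon r^{n'}|Z|$. On this event,

$$t_n/T^*\le C\eta^{-2J}\Gamma^{-\kappa J}=C2^{-J}.$$

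Hence $\mathbb E[t_n/T^*]\le(C+1)2^{-J}$, where the expectation is over the seed and the coins. Some outcome of the coins satisfies the same bound, which proves (ii). ∎

**Remark 2 (Broadcast bits).** Suppose an observer who sees the whole instance broadcasts a message of fixed length before the pursuit. With lookahead $\ell$, exactly $\lfloor n/(\ell+2)\rfloor$ bits are necessary and sufficient to attain $T^*$ on every instance. The observer can send the correct coin outcomes in Theorem III.7. A shorter message could be guessed at random, contradicting Theorem IV.3(i).

**Remark 3 (Distinct lanes).** Each lower bound uses finitely many instances, and $t_n$ is continuous in the locations, uniformly in the speeds. The bounds therefore persist with $x_k=1+k\delta$ for small $\delta>0$. The pursuer then never meets an evader out of turn.

The instances above have exponentially large heights. In a bounded environment, the loss for large $n$ is a power of the size of the environment.

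**Corollary IV.4 (Bounded environment).** *Fix $\ell\ge\ell_0$. Restrict to instances with $|x_1|\ge1$ and all initial locations in $[-\sigma,\sigma]^2$, where $\sigma\ge1$ is known. The best deterministic ratio is then $\Theta\big(\Gamma^{\min\{n,\log_g\sigma\}}\big)$, with constants depending on $a$, $b$ and $\ell$.*

*Proof.* For the lower bound, use the construction of Theorem IV.2 with $J=1$. The first $m$ heights equal $-V_m$, and later ones satisfy $|y_{k+1}|\le2|S_k|\le Cg^k$. So the first $n_1$ evaders lie in the square, for some $n_1\ge m$ with $\min\{n,\log_g\sigma\}-C\le n_1\le n$. Place all later evaders at the location of $E_{n_1}$. By Lemma IV.1, the inequalities $\alpha,\beta\ge0$ persist, so $T^*\ge cr^n$ as before. By (9), $t_n\le Cg^{n_1}r^{n-n_1}$. The ratio is therefore at least $c\Gamma^{n_1}$.

For the upper bound, let $n_2$ be $\lceil\log_g\sigma\rceil$ plus a sufficiently large integer constant. If $n\le n_2$, use Theorem III.6. Otherwise run Algorithm 1 on the first $n_2$ evaders and alternate between $a$ and $b$ afterwards. The proof of Theorem III.6 and Lemma III.2 give

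$$t_{n_2}\ge cg^{n_2}\ge4\sigma/\Delta,\qquad|Z_{n_2}|\le C\Gamma^{n_2}t_{n_2}.$$

Since $\Psi_k(sw)\le(rs+C\sigma)w$ for $s\ge0$, we obtain $T^*\le Cr^{n-n_2}\Gamma^{n_2}t_{n_2}$.

By (1), a slow evader after a fast one satisfies $(1+a)t_k\ge(1+b)t_{k-1}-2\sigma$. A fast evader after a slow one satisfies $(1-b)t_k\ge(1-a)t_{k-1}-2\sigma$. So $t_k-2\sigma/\Delta$ grows alternately by factors of at least $g$ and $r^2/g$. This gives $t_n\ge cr^{n-n_2}t_{n_2}$, as required. ∎

## V. Numerical Example

Let $a=0.2$ and $b=0.8$. Then $r=\sqrt6$, $g=1.5$, $K=1.3$ and $\ell_0=1$. In the worst case, greedy evasion loses a factor $r/U\approx1.715$ per evader. Lookahead $1$ reduces this to $\Gamma\approx1.633$, and no deterministic rule with fixed lookahead reduces it further. The randomized rule loses at most $\sqrt2\approx1.414$ per evader with no lookahead, and at most $2^{1/10}\approx1.072$ with $\ell=8$.

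The proof of Theorem IV.2 also gives explicit numbers. For $\ell=1$ and $J=1$, it sets $y_1=y_2=-5/13$, and the initial gap has size at least $2/13$. For odd $n$,

$$t_n\le\frac{60}{13}\,(1.5)^{n-2},\qquad T^*\ge\frac{20}{169}\,6^{(n-1)/2}.$$

Every deterministic rule with lookahead $1$ therefore has ratio above $690$ for $n=21$, and above $10^7$ for $n=41$.

## VI. Conclusions and Future Work

We determined how much translating evaders lose against fixed-order Manhattan pursuit when cooperation reaches only $\ell$ places along the order. For deterministic rules with $\ell\ge\ell_0$, the worst-case loss is $\Theta(\Gamma^{n-\ell})$, so further fixed lookahead does not improve the exponential rate. With shared randomness, the exponent decreases in proportion to $1/\ell$.

The exact deterministic rate for $0<\ell<\ell_0$ remains open, as does the exact randomized rate for each fixed $\ell$. Euclidean pursuit and multiple pursuers are natural extensions.
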